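# Infinite-Dimensional Schrödinger Bridges via Iterated Doob's h-Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the Schrödinger bridge problem for the diffusions used in function-space generative modelling, and find the sharp rate at which iterated $h$-transforms (Sinkhorn's algorithm) converge to the solution. The endpoint law of the standard Ornstein–Uhlenbeck reference is singular to every product measure, so the classical theory does not apply. We show that, for every horizon, any two measures dominated by the invariant Gaussian are joined by a unique $h$-transform. If their densities lie in $L^q$, the speed of the iteration is governed by $S=(1-1/q)\sinh\tau$, where $e^{-\tau}$ is the largest endpoint correlation of a mode. The relative entropy error decays geometrically if $S>1$, and like $n^{-(1+S)/(1-S)+o(1)}$ if $S<1$. The bounds are dimension-free and require no convexity, continuity or positivity. The threshold and the exponent are optimal already in dimension one. The same argument gives the sharp rate of Sinkhorn's algorithm for quadratic cost and sub-Gaussian marginals.

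## 1. Introduction

Generative diffusions transport Gaussian noise to a data distribution (Song et al., 2021). A Schrödinger bridge replaces the noise by an arbitrary initial law. Among all processes with the prescribed endpoint laws, it is the one closest to a reference diffusion (Léonard, 2014; De Bortoli et al., 2021).

When the data are functions, such models should be defined on a Hilbert space, with guarantees that hold at every resolution (Pidstrigach et al., 2024; Park et al., 2024). Pieper-Sethmacher & Paulin (2026) use Doob's $h$-transform to force an infinite-dimensional reference to a target at any time $T$. Their change of measure also tilts the initial law, which then has to be sampled by a Langevin method. They leave open how to prescribe both endpoint laws without time reversal, and how the resulting $h$-function relates to stochastic optimal control.

The natural procedure is to force, restart from the desired initial law, and repeat. This is iterative proportional fitting, or Sinkhorn's algorithm. For the standard infinite-dimensional reference, existing results do not show that it converges to an $h$-transform. Its speed is not understood even on the real line. For marginals with Gaussian tails, the best general bound we know of is $O(1/n)$ (Ghosal & Nutz, 2022). Geometric rates require convexity-type conditions, Lyapunov conditions or lighter tails (Appendix A).

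This work settles both questions. For example, take the reference $dX_t=-\frac12X_t\,dt+\sqrt C\,dW_t$ and two marginals with bounded densities with respect to $\mathcal N(0,C)$. The iteration converges geometrically whenever
$$T>2\log(1+\sqrt2).$$
Below this horizon the worst-case rate is polynomial, and we determine its exponent.

### 1.1. Challenges and Approach

The first difficulty is that the reference has no transition density. In the example above, the normalised modes satisfy $D^{-1}\sum_{j\le D}\xi_j(0)\xi_j(T)\to e^{-T/2}$ almost surely. The law of $(X_0,X_T)$ is therefore singular to the product of its marginals, and there is no cost function to estimate. In such situations the usual equivalence between entropy minimisers and $h$-transforms can fail (Föllmer & Gantert, 1997).

The second difficulty is that the marginals may be discontinuous and have infinitely many separated components. They need not satisfy a Poincaré inequality.

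We replace pointwise estimates of the kernel by hypercontractivity and its reverse. Together they give an *exchange inequality* for the endpoint law $\pi^\star$ of the bridge:
$$\pi^\star(A\times B')\,\pi^\star(A'\times B)\gtrsim\pi^\star(A\times B)^{1+1/S+o(1)},$$
whenever $A'$ and $B'$ have marginal mass at least $1/4$. It limits how isolated a small part of the bridge can be. For $S>1$ it yields a spectral gap, which we turn into a global contraction of the nonlinear iteration. For $S\le1$ it yields Hölder stability of the bridge with the optimal exponent.

### 1.2. Contribution

Theorem 3.1 gives existence, uniqueness and convergence under absolute continuity alone. Corollary 5.2 identifies the steering term as the optimal control. Theorems 4.2 and 4.3 give dimension-free convergence rates and stability bounds, and Theorem 5.3 shows that they are sharp. Corollary 6.1 transfers these results to entropic optimal transport, where to our knowledge they are new in every dimension.

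## 2. Setup

Let $H$ be a separable Hilbert space and $(X_t)_{t\in[0,T]}$ a Markov process in $H$ with law $\mathbb P$. Write $R$ for the law of $(X_0,X_T)$, and $\pi^0,\pi^1$ for the marginals of a measure $\pi$ on $H\times H$. The Schrödinger problem is to minimise $\mathrm{KL}(\mathbb Q\|\mathbb P)$ over path laws with endpoint marginals $\mu_0,\mu_1$. By the chain rule it reduces to
$$\min\{\mathrm{KL}(\pi\|R):\ \pi^0=\mu_0,\ \pi^1=\mu_1\}.\tag{1}$$

Fix probability measures $\nu_0,\nu_1$ on $H$. In the main example both equal the invariant Gaussian. For $r>0$ put $\|u\|_r=(\int|u|^rd\nu_i)^{1/r}$, where $i=0$ for functions of the initial point and $i=1$ for functions of the terminal point.

**Assumption 2.1.** The measure $\mu_i$ has a density $p_i$ with respect to $\nu_i$, for $i=0,1$.

**Assumption 2.2.** There are $\Lambda<\infty$ and $0<b\le1\le a<\infty$ with $b<a$ such that $R^i\le\Lambda\nu_i$ and, for all measurable $u,v\ge0$,
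$$\int u\otimes v\,dR\le\Lambda\|u\|_a\|v\|_a.\tag{2}$$
Moreover, for each $r\in(0,b)$ there are $\bar r\in(0,r]$ and $\Lambda_r<\infty$ such that, for all such $u,v$,
$$\Lambda_r\int u\otimes v\,dR\ge\max\{\|u\|_r\|v\|_{\bar r},\ \|u\|_{\bar r}\|v\|_r\}.\tag{3}$$

We set $\kappa=1/b-1/a$. Assumption 2.2 is verified in Sections 5 and 6.

Let $\mathcal S$ be the set of probability measures $\pi=(f\otimes g)R$ with measurable factors $f,g:H\to[0,\infty)$. These are the endpoint laws of $h$-transforms. Indeed, up to time $t$ the path law $\mathbb P^\pi=f(X_0)g(X_T)\,\mathbb P$ has density $f(X_0)h(t,X_t)$, where
$$h(t,x)=\mathbb E[g(X_T)\mid X_t=x].\tag{4}$$

We write $\mathsf d^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$ for the squared Hellinger distance, so that $\mathsf d^2\le\mathrm{KL}$. Divergences between $\mathbb P^\pi$ and $\mathbb P^{\pi'}$ equal those between $\pi$ and $\pi'$. All bounds below therefore hold on path space.

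## 3. Bridging via Doob's h-transform

Start from $\pi_0\propto(1\otimes p_1)R$. For a stationary reference with invariant law $\nu_0=\nu_1$, this is the forced process of Pieper-Sethmacher & Paulin (2026). Define
$$d\pi_{2k+1}=\frac{d\mu_0}{d\pi^0_{2k}}(x)\,d\pi_{2k},\qquad d\pi_{2k+2}=\frac{d\mu_1}{d\pi^1_{2k+1}}(y)\,d\pi_{2k+1}.\tag{5}$$
The first step restarts the current dynamics from $\mu_0$. The second takes the result as a new reference and forces it to $\mu_1$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *There is exactly one $\pi^\star\in\mathcal S$ with marginals $\mu_0,\mu_1$. The iteration (5) is well defined, and $\pi_n\to\pi^\star$ in total variation.*
2. *The value of (1) is finite if and only if $\mathrm{KL}(\mu_i\|\nu_i)<\infty$ for $i=0,1$. In that case $\pi^\star$ is its unique minimiser.*

*Remark 3.2.* Assumption 2.1 is also necessary for the existence of $\pi^\star$. Every iterate is a forward $h$-transform of the reference. The odd iterates start from $\mu_0$, so sampling them requires neither a reversed equation nor a Langevin initialisation.

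## 4. Bounds to the bridge

Throughout this section Assumptions 2.1 and 2.2 hold, together with the following.

**Assumption 4.1.** For some $q\in(1,\infty]$ and $M<\infty$, we have $\|p_0\|_q,\|p_1\|_q\le M$.

Define
$$S=\frac{1-1/q}{2\kappa}.$$
Constants $K$ depend only on $q$, $M$, the constants in Assumption 2.2 and the chosen exponent. Constants $K_0$ are in addition independent of $M$.

**Theorem 4.2.** *Let $E_n=\mathrm{KL}(\pi^\star\|\pi_n)$. For all $n\ge1$:*

1. *If $S>1$, then $E_n\le Ke^{-n/K}$.*
2. *If $S\le1$, then $E_n\le Kn^{-\alpha}$ for every $\alpha<\frac{1+S}{1-S}$. For $S=1$, every finite $\alpha$ is allowed.*
3. *For every $S$, we have $E_n\le K_0\log^2(eMn)/n$.*

The third bound remains useful when $M$ is very large. The next result applies to any $h$-transform, however it was obtained.

**Theorem 4.3.** *Let $\eta=1$ if $S>1$, and let $0<\eta<(1+S)/2$ if $S\le1$. Every $\pi\in\mathcal S$ satisfies*
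$$\mathsf d^2(\pi^\star,\pi)\le K\big[\mathsf d^2(\mu_0,\pi^0)+\mathsf d^2(\mu_1,\pi^1)\big]^{\eta}.\tag{6}$$

In practice the second density ratio in (5) has to be learned. Errors in this ratio do not accumulate.

**Corollary 4.4.** *Replace the second ratio in (5) by any nonnegative function of $y$ such that $\pi_{2k+2}$ is a probability measure with $\mathrm{KL}(\mu_1\|\pi^1_{2k+2})\le\epsilon$. Then*
$$\frac1N\sum_{k=0}^{N-1}\mathsf d^2(\pi^\star,\pi_{2k+1})\le K\,(1/N+\epsilon)^\eta.$$

## 5. VP-SPDE

Let $C$ be an injective trace-class covariance operator with eigenpairs $(c_j,e_j)$, where $c_1\ge c_2\ge\cdots$, and let $\nu=\mathcal N(0,C)$. For $\gamma\in[0,1]$ and a bounded positive schedule $\beta$, consider
$$dX_t=-\tfrac12\beta(t)C^{-\gamma}X_t\,dt+B(t)\,dW_t,\qquad B(t)=\sqrt{\beta(t)C^{1-\gamma}},\qquad X_0\sim\nu.\tag{7}$$
For $\gamma>0$ this is the VP-SPDE of Pieper-Sethmacher & Paulin (2026). The case $\gamma=0$ is the singular reference of Section 1.1. Put
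$$\tau=\tfrac12c_1^{-\gamma}\int_0^T\beta(t)\,dt,\qquad\rho=e^{-\tau}.$$

**Proposition 5.1.** *The reference (7) satisfies Assumption 2.2 with $\nu_0=\nu_1=\nu$, $a=1+\rho$, $b=1-\rho^2$ and $\Lambda=\Lambda_r=1$. Hence*
$$S=(1-1/q)\sinh\tau,$$
*and the constants in Section 4 depend on the reference only through $\tau$.*

**Corollary 5.2.** *Let $\mu_0,\mu_1$ have finite entropy relative to $\nu$, and let $h$ be the function (4) of $\pi^\star$. Under $\mathbb P^\star=\mathbb P^{\pi^\star}$, the process $X$ is a mild solution to*
$$dX_t=\big[-\tfrac12\beta(t)C^{-\gamma}X_t+B(t)v_t\big]dt+B(t)\,dW^\star_t,\qquad X_0\sim\mu_0,\quad X_T\sim\mu_1,\tag{8}$$
*where $W^\star$ is a cylindrical Wiener process and $\langle v_t,e_j\rangle=\partial_{B(t)e_j}\log h(t,X_t)$. This feedback minimises $\frac12\mathbb E\int_0^T|v_t|^2dt$ among all weak solutions to (8) with adapted controls. The minimum is $\mathrm{KL}(\pi^\star\|R)-\mathrm{KL}(\mu_0\|\nu)$.*

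**Theorem 5.3.** *Consider (7) and $q\in(1,\infty]$ with $S<1$. There are marginals with densities in $L^q(\nu)$, depending only on the first mode, such that*
$$\limsup_{n\to\infty}\,n^\alpha\,\mathsf d^2(\pi^\star,\pi_n)=\infty\qquad\text{for every }\alpha>\tfrac{1+S}{1-S}.$$
*Moreover, for some finite $M$, the bound (6) fails for every $\eta>(1+S)/2$.*

In particular, stronger smoothing of the high modes does not improve the worst-case rate. Only the slowest mode matters.

*Remark 5.4.* The upper bounds also cover nonlinear references. Suppose $X$ is a stationary reversible diffusion whose Dirichlet form satisfies $\mathrm{Ent}_\nu(u^2)\le\frac2\lambda\mathcal E(u,u)$. Then (2) and (3) hold with the constants of Proposition 5.1 and $\tau=\lambda T$ (Gross, 1975; Bakry, 1994; Mossel et al., 2013).

## 6. Applications

### 6.1. Bayesian posteriors and spectral truncation

A posterior $d\mu\propto e^{-\Phi}d\nu$ with $\Phi$ bounded below satisfies Assumption 4.1 with $q=\infty$. The iteration between two such measures therefore converges geometrically when $\sinh\tau>1$, even for discontinuous forward maps.

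Working at resolution $D$ replaces $p_i$ by its conditional expectation given the first $D$ modes. This does not increase $\|p_i\|_q$, so Theorem 4.2 holds with the same constants for all $D$. The truncated bridge, extended by the reference on the remaining modes, belongs to $\mathcal S$. Theorem 4.3 then bounds its distance to $\pi^\star$ in terms of the truncation errors of the two marginals.

### 6.2. Quadratic entropic optimal transport

Take $R\propto e^{-|x-y|^2/(2\varepsilon)}\mu_0\otimes\mu_1$ and $\nu_i=\mu_i$. Then (1) is entropic optimal transport, and (5) is Sinkhorn's algorithm with its usual initialisation.

**Corollary 6.1.** *Let $\mu_0,\mu_1$ be Borel probability measures on $H$ with $\int e^{|x|^2/(2\sigma^2)}d\mu_i\le M'$. The results of Sections 3 and 4 hold with*
$$S=\varepsilon/(2\sigma^2),$$
*and with constants depending only on $M'$, $S$ and the chosen exponent. For $S<1$, the exponents in Theorems 4.2(2) and 4.3 are optimal on $H=\mathbb R$, in the sense of Theorem 5.3.*

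No densities are needed here, so the corollary includes data supported on a lower-dimensional set.

## 7. Conclusion

Iterating Doob's $h$-transform constructs the Schrödinger bridge between any two measures dominated by the invariant Gaussian, for any horizon. The number of iterations is bounded independently of the resolution. The worst-case rate changes from polynomial to geometric at an explicit horizon.

We have not optimised the dependence on $M$ in the sharp bounds, nor found the exact rate at $S=1$. Corollary 4.4 covers errors in the terminal weight. A learned drift that is no longer an $h$-transform requires a separate analysis.

## A. Related Work

### A.1. Schrödinger bridges

The classical factorisation theorems assume that $R$ is dominated by a product measure (Rüschendorf & Thomsen, 1993; Léonard, 2014). Föllmer & Gantert (1997) examine what survives for infinite-dimensional Brownian motion. Park et al. (2024) develop bridge matching on Hilbert spaces through optimal control, and Gaussian entropic transport in Hilbert space is studied in arXiv:2612.46966. The link between reverse hypercontractivity and bounds on the value of (1) is due to Conforti & Ripani (2020).

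### A.2. Sinkhorn's algorithm

Geometric convergence is classical for bounded costs (Franklin & Lorenz, 1989), with sharper constants in Chizat et al. (2024). For quadratic cost it is known under weak log-concavity or semiconcavity conditions (Conforti et al., 2023; Chiarini et al., 2024), under Lyapunov conditions (Akyildiz et al., 2025), and for tails lighter than Gaussian (Eckstein, 2023). Theorem 5.3 shows that Gaussian domination cannot replace these conditions at short horizons.

Léger (2021) proves a general $O(1/n)$ bound for the marginal error. Ghosal & Nutz (2022) prove $O(1/n)$ for the coupling with sub-Gaussian marginals. The exponent in Corollary 6.1 is strictly larger for every $\varepsilon>0$.

Several ideas in our proofs have precedents:

- Convergence is deduced from stability as in Nutz & Wiesel (2023) and Ghosal & Nutz (2022), using the entropy identities of Csiszár (1975).
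- Spectral gaps are derived from hyperboundedness and irreducibility in Aida (1998) and Miclo (2015). Lemma C.2 gives a weak Poincaré inequality in the sense of Röckner & Wang (2001).
- For matrices, the gap of the limit is known to govern the asymptotic rate (Knight, 2008). Lemma C.3 is a global counterpart, based on an $L^2$ analogue of Hilbert's projective metric.
- Sub-Gaussian measures with widely separated components serve as counterexamples for a different problem in Block et al. (2022).

## B. Proofs for Section 3

The proof of Theorem 3.1 has three steps.

1. Control the factors of an element of $\mathcal S$.
2. Show that elements of $\mathcal S$ with close marginals are close.
3. Show that the marginals of the iterates converge.

Let $r_0$ be the exponent $\bar r$ that corresponds to $r=b/2$. For $\pi=(f\otimes g)R\in\mathcal S$, inequality (3) gives $\|f\|_{r_0}\|g\|_{r_0}\le\Lambda_{b/2}$. Unless stated otherwise, we rescale the factors so that
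$$\int f^{r_0}d\nu_0=\int g^{r_0}d\nu_1\le K_0.\tag{9}$$

Applying (3) to $1_Af$ and $g$ shows that $\pi^0$ is equivalent to the restriction of $\nu_0$ to $\{f>0\}$. The same holds for $\pi^1$ and $g$. Hence (5) is well defined. For $n\ge1$, the factors of $\pi_n$ are positive exactly where $p_0$ and $p_1$ are, up to null sets.

**Lemma B.1.** *Let $\pi$ range over a subset of $\mathcal S$ whose marginal densities are uniformly integrable. The following hold uniformly in $\pi$.*

1. *$\pi^0(|\log f|>t)+\pi^1(|\log g|>t)\to0$ as $t\to\infty$.*
2. *Fix $\epsilon,r>0$. Over sets with $\pi^0(A),\pi^1(B)\ge\epsilon$, the quantities $\|1_Af\|_r$, $\|1_Bg\|_r$ and $\pi(A\times B)$ are bounded away from zero.*

*Proof.* Markov's inequality and the bound $\pi(f\otimes g<e^{-t})\le e^{-t}$ give
$$\nu_0(f>e^t)\le K_0e^{-r_0t},\qquad\pi^0(f<e^{-2t})\le\pi^1(g>e^t)+e^{-t}.\tag{10}$$
The same holds with the two endpoints exchanged. Uniform integrability gives the first claim.

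Choose $t$ with $\pi^0(f<e^{-t})\le\epsilon/2$ for all $\pi$. The set $A\cap\{f\ge e^{-t}\}$ has $\pi^0$-mass at least $\epsilon/2$, so its $\nu_0$-mass is bounded below. This bounds $\|1_Af\|_r$ from below, and likewise $\|1_Bg\|_r$. Now (3) bounds $\pi(A\times B)$. ∎

To compare $\pi=(f\otimes g)R$ with $\pi'=(f'\otimes g')R$, we work on the disjoint union $\bar H=H_0\sqcup H_1$ of two copies of $H$. It carries the measures $\mathfrak m=\pi^0+\pi^1$ and $\mathfrak m'=\pi'^0+\pi'^1$, each of mass two. For a function $u$ on $\bar H$, put $\nabla u(x,y)=u(x)-u(y)$ with $x\in H_0$ and $y\in H_1$. Define
$$\varphi=\log(f'/f)\ \text{ on }H_0,\qquad\varphi=\log(g/g')\ \text{ on }H_1,$$
with values in $[-\infty,\infty]$. Wherever $f\otimes g$ or $f'\otimes g'$ is positive, $\nabla\varphi$ is well defined and equals $\log(d\pi'/d\pi)$.

**Lemma B.2.** *Let $\chi$ be bounded, nondecreasing and 1-Lipschitz, extended continuously to $\pm\infty$, and let $u=\chi\circ\varphi$. Then*
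$$\int\frac{(\nabla u)^2}{1+|\nabla u|}\,d\pi\ \le\ J(u):=\int|\nabla u|\,d|\pi'-\pi|\ \le\ \int|u|\,d|\mathfrak m'-\mathfrak m|.$$

*Proof.* The first inequality follows from $|e^z-1|\ge|z|/(1+|z|)$ and $|\nabla u|\le|\nabla\varphi|$. Since $\chi$ is monotone, $\nabla u\cdot(\pi'-\pi)$ is a nonnegative measure. Hence
$$J(u)=\int\nabla u\,d(\pi'-\pi)=\int u\,d(\pi'^0-\pi^0)-\int u\,d(\pi'^1-\pi^1).\qquad∎$$

**Lemma B.3.** *Let $\pi,\pi'$ run through two sequences in $\mathcal S$ whose marginals converge in total variation to $\mu_0,\mu_1$. Then $\|\pi-\pi'\|_{TV}\to0$. After subtraction of suitable constants, $\varphi\to0$ in $(\mu_0+\mu_1)$-measure.*

*Proof.* The marginal densities converge in $L^1$, so Lemma B.1 applies. Its first part gives $\lim_{t\to\infty}\limsup\mathfrak m(|\varphi|>t)=0$. Lemma B.2 gives $\nabla\tanh\varphi\to0$ in $\pi$-probability. Together these imply $\nabla\varphi\to0$ in $\pi$-probability. Hence
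$$\|\pi-\pi'\|_{TV}=\int(1-e^{\nabla\varphi})_+\,d\pi\to0.$$

Let $t_0$ be a median of $\varphi$ under $\pi^1$. It is eventually finite. If $\pi^0(\varphi>t_0+\epsilon)\ge\epsilon$ along a subsequence, then Lemma B.1(2) with $B=\{\varphi\le t_0\}$ bounds $\pi(\nabla\varphi>\epsilon)$ away from zero, a contradiction. The lower tail is treated in the same way. Thus $\varphi-t_0\to0$ in measure on $H_0$. Since $\nabla\varphi\to0$, the same holds on $H_1$. ∎

*Proof of Theorem 3.1.* Let $i(n)$ be the marginal corrected in passing from $\pi_n$ to $\pi_{n+1}$, and put $t_n=\|\mu_{i(n)}-\pi_n^{i(n)}\|_{TV}$. For $n\ge1$ the other marginal of $\pi_n$ is exact, so
$$t_{n+1}\le\|\pi_{n+1}-\pi_n\|_{TV}=t_n.$$

We first show that $t_n\to0$. Let $f_n,g_n$ be the factors of $\pi_n$, and fix $\epsilon>0$. Let $\tilde\mu_0$ be $\mu_0$ conditioned on a set of mass at least $e^{-\epsilon}$ on which $p_0$ and $|\log f_1|$ are bounded. Define $\tilde\mu_1$ likewise, and put
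$$\Psi_n=\int\log f_n\,d\tilde\mu_0+\int\log g_n\,d\tilde\mu_1.$$
This quantity does not depend on the scaling of the factors. By (9), the positive parts of both integrands have integrals bounded uniformly in $n$. Also $\Psi_1$ is finite, and with $i=i(n)$,
$$\Psi_{n+1}-\Psi_n=\int\log\frac{d\mu_i}{d\pi_n^i}\,d\tilde\mu_i\ge\mathrm{KL}(\tilde\mu_i\|\pi^i_n)-\epsilon.$$
So every $\Psi_n$ is finite, and $\liminf_n\mathrm{KL}(\tilde\mu_{i(n)}\|\pi_n^{i(n)})\le\epsilon$. Pinsker's inequality and monotonicity give $\lim t_n\le\sqrt\epsilon+\epsilon$. Hence $t_n\to0$.

Lemma B.3, applied to pairs of subsequences, shows that $(\pi_n)$ is Cauchy in total variation. Its limit $\pi^\star$ has marginals $\mu_0,\mu_1$. The lemma also provides $n_1<n_2<\cdots$ such that the function $\varphi$ comparing $\pi_{n_k}$ with $\pi_{n_{k+1}}$ is within $2^{-k}$ of a constant, outside a set of $(\mu_0+\mu_1)$-measure $2^{-k}$. Rescale the factors successively so that these constants vanish.

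By the Borel–Cantelli lemma, the factors converge $\mu_0$- and $\mu_1$-almost everywhere to finite limits $f,g$. They are zero where $p_0,p_1$ vanish. The densities therefore converge $R$-almost everywhere, and $\pi^\star=(f\otimes g)R$. Uniqueness follows from Lemma B.3 for constant sequences.

For the second statement, any coupling $\pi$ satisfies $\mathrm{KL}(\mu_i\|\nu_i)\le\mathrm{KL}(\pi\|R)+\log\Lambda$. Conversely, suppose both marginal entropies are finite. The entropy inequality and (9) give $(\log f)_+\in L^1(\mu_0)$ and $(\log g)_+\in L^1(\mu_1)$. The negative part of $\log(f\otimes g)$ is $\pi^\star$-integrable, so $\log f\in L^1(\mu_0)$ and $\log g\in L^1(\mu_1)$. Every coupling $\pi\ll R$ therefore satisfies
$$\mathrm{KL}(\pi\|R)=\mathrm{KL}(\pi\|\pi^\star)+\int\log f\,d\mu_0+\int\log g\,d\mu_1,$$
which proves the claim. ∎

## C. Proofs for Section 4

In this appendix $\pi=\pi^\star=(f\otimes g)R$, so that $\mathfrak m=\mu_0+\mu_1$. Let $q'$ be conjugate to $q$, so that $1/S=2q'\kappa$. Constants may change from line to line. Hölder's inequality and (10) give
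$$\mu_i(A)\le M\nu_i(A)^{1/q'},\qquad\mu_0(|\log f|>t)+\mu_1(|\log g|>t)\le K_0Me^{-t/K_0}.\tag{11}$$

### C.1. The exchange inequality

**Lemma C.1.** *Let $2\theta>1+1/S$. If $\mu_0(A'),\mu_1(B')\ge1/4$, then for all measurable $A,B$,*
$$\pi(A\times B)^{2\theta}\le K\,\pi(A\times B')\,\pi(A'\times B).$$

*Proof.* Let $w=\pi(A\times B)>0$. Partition $A$ and $B$ according to the integer parts of $\log f$ and $\log g$. By (11), the pairs of pieces with both indices at most $K\log(e/w)$ in absolute value carry mass at least $w/2$. So there are $A_*\subset A$, $B_*\subset B$ and $F,G>0$ such that $F\le f\le eF$ on $A_*$, $G\le g\le eG$ on $B_*$, and
$$w_*:=\pi(A_*\times B_*)\ge\frac{w}{K\log^2(e/w)}.$$

Put $z=\nu_0(A_*)\nu_1(B_*)$. By (11) and (2),
$$z\ge(w_*/M)^{2q'},\qquad w_*\le KFGz^{1/a}.$$
Fix $r<b$. By (3) and Lemma B.1(2),
$$\pi(A\times B')\ge\Lambda_r^{-1}\|1_{A_*}f\|_r\|1_{B'}g\|_{\bar r}\ge F\nu_0(A_*)^{1/r}/K.$$
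Similarly $\pi(A'\times B)\ge G\nu_1(B_*)^{1/r}/K$. Multiplying,
$$\pi(A\times B')\,\pi(A'\times B)\ge\frac{FGz^{1/r}}K\ge\frac{w_*z^{1/r-1/a}}K\ge\frac{w_*^{\,1+2q'(1/r-1/a)}}K.$$
As $r\uparrow b$, the last exponent tends to $1+1/S<2\theta$. The strict inequality absorbs the logarithm. ∎

From now on, fix $\theta\ge1$ with $2\theta>1+1/S$. If $S>1$, we take $\theta=1$.

**Lemma C.2.** *If $u:\bar H\to\mathbb R$ has median zero under $\mathfrak m$, then for all $t>0$,*
$$\mathfrak m(|u|>t)\le K\,\pi(|\nabla u|>t/3)^{1/\theta}.$$

*Proof.* By symmetry it suffices to bound $w=\mathfrak m(u>t)\le1$. Put $\epsilon=\pi(|\nabla u|>t/3)$. If $\epsilon\ge w/4$ we are done, so assume $\epsilon<w/4$.

Let $A,B$ be the parts of $\{u>2t/3\}$ in $H_0,H_1$. Let $A',B'$ be the parts of $\{u\le t/3\}$. One marginal gives mass at least $w/2$ to $\{u>t\}$, so
$$\pi(A\times B)\ge w/2-\epsilon\ge w/4.$$
One marginal gives mass at least $1/2$ to $\{u\le0\}$, so $\pi(A'\times B')\ge1/2-\epsilon\ge1/4$. Both $A\times B'$ and $A'\times B$ lie in $\{|\nabla u|>t/3\}$. Lemma C.1 now gives $(w/4)^{2\theta}\le K\epsilon^2$. ∎

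### C.2. Geometric convergence

Let $\Pi$ map a function of one endpoint to its conditional expectation under $\pi$ given the other endpoint. In this subsection, expectations and variances are taken under $\pi$. For a positive function $v$ of one endpoint, put
$$Z(v)=\mathbb E[v^2]\,\mathbb E[v^{-2}]\ge1.$$

**Lemma C.3.** *Suppose that $\lambda\in(0,1]$ and $\mathbb E(\Pi v)^2\le\mathbb Ev^2-\lambda\operatorname{Var}v$ for all square-integrable functions of either endpoint. Then, whenever $Z(v)<\infty$,*
$$Z(1/\Pi v)-1\le(1-\lambda/4)\,(Z(v)-1).$$

*Proof.* Let $\alpha_\pm\in[0,\pi/2]$ be the angles in $L^2$ between $v^{\pm1}$ and the constant $1$. Then $\sin^2\alpha_\pm=\operatorname{Var}(v^{\pm1})/\mathbb Ev^{\pm2}$. The hypothesis and Jensen's inequality $1/\Pi v\le\Pi(1/v)$ give
$$Z(1/\Pi v)\le(1-\lambda\sin^2\alpha_+)(1-\lambda\sin^2\alpha_-)\,Z(v).$$
The angle between $v$ and $1/v$ has cosine $Z(v)^{-1/2}$ and is at most $\alpha_++\alpha_-$. Hence
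$$1-1/Z(v)\le(\sin\alpha_++\sin\alpha_-)^2\le4\max\nolimits_\pm\sin^2\alpha_\pm.$$
Combining the two displays gives $Z(1/\Pi v)\le Z(v)-\frac\lambda4(Z(v)-1)$. ∎

*Proof of Theorem 4.2(1).* Integrating Lemma C.2 with $\theta=1$ gives $\int u^2d\mathfrak m\le K\int(\nabla u)^2d\pi$ for $u$ of median zero. Take $u$ equal to $v$ on one copy of $H$ and to $\Pi v$ on the other, and subtract a median. This yields
$$\operatorname{Var}v\le K\big(\mathbb Ev^2-\mathbb E(\Pi v)^2\big),$$
so Lemma C.3 applies with $\lambda=1/K$.

Define $v_0=p_1/g$ and $v_{n+1}=1/\Pi v_n$. By (5), $d\pi_{n+1}/d\pi=v_nv_{n+1}$. Jensen's inequality gives
$$E_{n+1}=\mathbb E\log\Pi v_n-\mathbb E\log v_n\le\log(\mathbb Ev_n\,\mathbb Ev_n^{-1})\le\tfrac12(Z(v_n)-1).$$
It remains to show that $Z(v_0)\le K$.

Define $Pg$ and $P^*f$ by $\int u\otimes g\,dR=\int u\,Pg\,d\nu_0$ and $\int f\otimes v\,dR=\int v\,P^*f\,d\nu_1$. Then $f=p_0/Pg$, and $v_0=P^*f$ holds $\mu_1$-almost everywhere. Since $S>1$, we can choose $r<b$ with
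$$(1/r-1)+(1-1/a)\le1/(2q').\tag{12}$$
Both summands are nonnegative.

By (3) and Lemma B.1(2), $\|v\|_r\le K\int v\,P^*f\,d\nu_1$ for all $v\ge0$. Take $v=(P^*f+\epsilon)^{-1/(1-r)}$ and let $\epsilon\downarrow0$. This gives $\|1/P^*f\|_{r/(1-r)}\le K$, and the same bound holds for $1/Pg$.

By (12), $1/q+(1/r-1)\le1/a$, so Hölder's inequality gives $\|f\|_a\le K$. Duality in (2) then gives $\|P^*f\|_{a'}\le K$, with $a'$ conjugate to $a$. Again by (12), both $r/(1-r)$ and $a'$ are at least $2q'$. Therefore
$$\mathbb Ev_0^{\pm2}\le M\,\|(P^*f)^{\pm1}\|_{2q'}^2\le K.\qquad∎$$

### C.3. Stability and polynomial rates

We first record three facts about the entropy errors. By (11),
$$E_0\le\log\Lambda+\int\log f\,d\mu_0+\int\log g\,d\mu_1\le K_0\log(eM).$$
With $i=i(n)$, the chain rule gives
$$E_n-E_{n+1}=\mathrm{KL}(\mu_i\|\pi_n^i)=\mathrm{KL}(\pi_{n+1}\|\pi_n).$$
For $n\ge2$ we have $\pi^i_{n-1}=\mu_i$, so data processing gives
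$$\mathrm{KL}(\mu_i\|\pi^i_n)+\mathrm{KL}(\pi^i_n\|\mu_i)\le E_{n-1}-E_{n+1}=:\Delta_n.\tag{13}$$

Now let $\pi'\in\mathcal S$, and let $\delta\in(0,1]$ be an upper bound on $\mathsf d^2(\mu_0,\pi'^0)+\mathsf d^2(\mu_1,\pi'^1)$. For every measurable $U\subset\bar H$,
$$\mathfrak m'(U)\le2\mathfrak m(U)+2\delta,\qquad\mathfrak m(U)\le2\mathfrak m'(U)+2\delta.\tag{14}$$

Let $I$ be a closed interval of length $2L\ge2$. Clip $\varphi$ to $I$, subtract a median under $\mathfrak m$, and call the result $u$. Put $J=J(u)$ and $V=\int u^2d\mathfrak m$. Where both values of $\varphi$ lie in $I$, we have $\nabla u=\nabla\varphi$. Since $(\sqrt z-1)^2\le(z-1)\log z$,
$$\mathsf d^2(\pi,\pi')\le J+(\mathfrak m+\mathfrak m')(\varphi\notin I).\tag{15}$$

**Lemma C.4.** *We have $J\le8L\sqrt\delta$, $\ V\le KL^2J^{1/\theta}$ and $J\le KL^2\delta^{\theta/(2\theta-1)}$.*

*Proof.* Both $|u|$ and $|\nabla u|$ are at most $2L$. Use the upper bound of Lemma B.2, the inequality $|y-x|\le(\sqrt y-\sqrt x)^2+2\sqrt x\,|\sqrt y-\sqrt x|$ and Cauchy–Schwarz. They give
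$$J\le2L\delta+2\sqrt{\delta V}.$$
The first claim follows from $V\le8L^2$.

Lemma C.2, Hölder's inequality and the lower bound of Lemma B.2 give
$$V\le K\int_0^{2L}t\,\pi(|\nabla u|>t/3)^{1/\theta}dt\le KL^{2-2/\theta}\Big(\int(\nabla u)^2d\pi\Big)^{1/\theta}\le KL^2J^{1/\theta}.$$
Hence either $J\le4L\delta$ or $J\le KL\sqrt\delta\,J^{1/(2\theta)}$. Each implies the last claim. ∎

**Lemma C.5.** *Let $I=[-L,L]$ with $L=K_0\log(eM/\delta)$ and $K_0$ large enough. Then*
$$(\mathfrak m+\mathfrak m')(\varphi\notin I)\le K_0\delta.$$
*If moreover $\pi'=\pi_n$ with $n\ge2$ and $\delta\ge\Delta_n$, then $E_n\le J+K_0L\delta$.*

*Proof.* Let $U_t\subset\bar H$ be the set where the ratio $f'/f$, respectively $g'/g$, exceeds $e^t$. Let $U'_t$ be the set where it is below $e^{-t}$. Apply (10) to $f',g'$ and (11) to $f,g$ to obtain
$$\mathfrak m(U_t)\le K_0Me^{-t/K_0}.\tag{16}$$
Since $\pi'(d\pi'/d\pi<e^{-t})\le e^{-t}$, we also have
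$$\pi'^i(U'_{2t})\le\pi'^{1-i}(U_t)+e^{-t},\qquad i=0,1.\tag{17}$$
Together with (14), these give $(\mathfrak m+\mathfrak m')(|\varphi|>t)\le K_0(Me^{-t/K_0}+\delta)$. The first claim follows.

Now let $\pi'=\pi_n$, which is equivalent to $\pi$. Put $\ell=\log(d\mathfrak m'/d\mathfrak m)$ and $\zeta(z)=(\mathfrak m+\mathfrak m')(|\ell|>z)$. For $|\ell|>1$ we have $1+e^\ell\le3|e^\ell-1|$. So (13) gives
$$\int_1^\infty\zeta(z)\,dz\le3\int|\ell|\,d|\mathfrak m'-\mathfrak m|\le3\delta.$$
For every $U$ and $z>0$ we have $\mathfrak m'(U)\le e^z\mathfrak m(U)+\zeta(z)$, and the same with $\mathfrak m,\mathfrak m'$ exchanged.

One marginal of $\pi_n$ is exact. For each $i$, we can therefore pass from (16) and (17) to a bound on $\mu_i(U'_{2t})$ with a single use of this comparison. Taking $z$ to be a small multiple of $t$ yields
$$\mathfrak m(|\varphi|>t)\le K_0Me^{-t/K_0}+2\zeta(t/K_0).$$
Consequently $\int(|\varphi|-L)_+\,d\mathfrak m\le K_0\delta$.

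Finally, write $E_n=\int(e^{\nabla\varphi}-1-\nabla\varphi)\,d\pi$. Let $O$ be the set of pairs at which some value of $\varphi$ lies outside $I$. The complement of $O$ contributes at most $J$, because $e^z-1-z\le z(e^z-1)$. The set $O$ contributes at most
$$\pi'(O)+2L\pi(O)+\int(|\varphi|-L)_+\,d\mathfrak m\le K_0L\delta.\qquad∎$$

*Proof of Theorem 4.3.* Denote the given element of $\mathcal S$ by $\pi'$ and its marginal error by $\delta$. By uniqueness and $\mathsf d^2\le2$, we may assume that $\delta$ is positive and small.

If $S\le1$, then (15) and Lemmas C.4 and C.5 give
$$\mathsf d^2(\pi,\pi')\le K\log^2(e/\delta)\,\delta^{\theta/(2\theta-1)}.$$
As $2\theta\downarrow1+1/S$, the exponent increases to $(1+S)/2$.

If $S>1$, let $t_0$ be a median of $\varphi$ under $\mathfrak m$. It is finite by Lemma C.5. Take $I=[t_0-1,t_0+1]$, and subtract $t_0$ in the definition of $u$. Lemma C.4 with $\theta=1$ gives $J,V\le K\delta$. Since $\mathfrak m(\varphi\notin I)\le V$, the claim follows from (14) and (15). ∎

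*Proof of Theorem 4.2(2) and (3).* We use an elementary recursion. Let $s>0$, and let $x_n\in[0,1]$ be nonincreasing with $x_{n+1}^{1+s}\le x_{n-1}-x_{n+1}$ for $2\le n\le N$. If $y=x_{n+1}^s>0$, then
$$x_{n+1}^{-s}-x_{n-1}^{-s}\ge\frac{1-(1+y)^{-s}}y\ge1-2^{-s}.$$
Hence $x_N\le K_sN^{-1/s}$, with $K_s$ depending only on $s$.

Let $S\le1$ and $0<\eta<(1+S)/2$. Lemmas C.4 and C.5 give $E_n\le K\Delta_n^\eta$ when $\Delta_n\le1$. The bound on $E_0$ gives the same when $\Delta_n>1$. Apply the recursion to a small multiple of $E_n$, with $1+s=1/\eta$. This gives $E_n\le Kn^{-\eta/(1-\eta)}$, and $\eta/(1-\eta)$ increases to $(1+S)/(1-S)$ as $\eta\uparrow(1+S)/2$.

For (3), fix $N$ and take $\delta=\max(\Delta_n,N^{-2})$. Lemma C.5 and the first bound of Lemma C.4 give
$$E_n\le L_N(\sqrt{\Delta_n}+1/N),\qquad L_N=K_0\log(eMN).$$
When $\Delta_n>1$, this again follows from the bound on $E_0$. So either $E_N\le2L_N/N$, or $E_n^2\le4L_N^2\Delta_n$ for all $2\le n\le N$. In the second case, apply the recursion to $E_n/(4L_N^2)$ with $s=1$. ∎

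*Proof of Corollary 4.4.* The inexact iterates remain in $\mathcal S$. The chain rule gives
$$E_{2k+3}\le E_{2k+2}\le E_{2k+1}-\mathrm{KL}(\mu_1\|\pi^1_{2k+1})+\epsilon.$$
The average of $\mathrm{KL}(\mu_1\|\pi^1_{2k+1})$ over $k<N$ is therefore at most $E_0/N+\epsilon$. Since $\pi^0_{2k+1}=\mu_0$, Theorem 4.3 and Jensen's inequality finish the proof. ∎

## D. Proofs for Sections 5 and 6

*Proof of Proposition 5.1.* The modes $\xi_j(t)=c_j^{-1/2}\langle X_t,e_j\rangle$ are independent Ornstein–Uhlenbeck processes with standard Gaussian marginals. The correlation of $\xi_j(t)$ and $\xi_j(T)$ is
$$\rho_j(t)=\exp\Big(-\tfrac12c_j^{-\gamma}\int_t^T\beta\Big),\qquad\rho_j(0)\le\rho.$$

We use the inequalities of Nelson (1973) and Borell (1982). Let $(\xi,\xi')$ consist of finitely many independent standard Gaussian pairs with correlations in $[0,\rho]$. If $u,v\ge0$ and $(r_1-1)(r_2-1)\ge\rho^2$, then
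$$\mathbb E\,u(\xi)v(\xi')\le\|u\|_{r_1}\|v\|_{r_2}\quad\text{for }r_1,r_2>1,$$
and the reverse inequality holds for $r_1,r_2\in(0,1)$.

Both extend to infinitely many modes, by martingale convergence for bounded functions and then by monotone convergence. The choice $r_1=r_2=1+\rho$ gives (2). If $r<1-\rho^2$, then $(1-r)(1-\bar r)\ge\rho^2$ for small $\bar r>0$, which gives (3). Finally,
$$\kappa=\frac1{1-\rho^2}-\frac1{1+\rho}=\frac\rho{1-\rho^2}=\frac1{2\sinh\tau}.\qquad∎$$

*Proof of Corollary 5.2.* Let $\mathbb P_{\mu_0}$ be the reference started from $\mu_0$. We use Föllmer's entropy formula (Föllmer, 1985; see Lehec, 2013, for infinite dimensions), which has two parts.

- If $\mathbb Q$ starts from $\mu_0$ and $\mathrm{KL}(\mathbb Q\|\mathbb P_{\mu_0})<\infty$, there is an adapted $v$ such that $W-\int v\,dt$ is a cylindrical Wiener process under $\mathbb Q$. The entropy equals $\frac12\mathbb E_{\mathbb Q}\int|v|^2dt$.
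- The law of any weak solution started from $\mu_0$ with adapted control $v$ has entropy at most $\frac12\mathbb E\int|v|^2dt$ relative to $\mathbb P_{\mu_0}$.

We have $\mathrm{KL}(\mathbb Q\|\mathbb P_{\mu_0})=\mathrm{KL}(\mathbb Q\|\mathbb P)-\mathrm{KL}(\mu_0\|\nu)$. Theorem 3.1 therefore gives (8), optimality and the value.

It remains to identify $v$. In the filtration enlarged by $X_T$, the coordinate $W_j$ has the Ornstein–Uhlenbeck bridge drift
$$b_j(t)=\sqrt{\beta(t)c_j^{-\gamma}}\;\frac{\rho_j(t)\,\big(\xi_j(T)-\rho_j(t)\xi_j(t)\big)}{1-\rho_j(t)^2}.$$
The density $f(X_0)g(X_T)$ is known at time zero in that filtration, so the drift is the same under $\mathbb P^\star$. Finite entropy makes it integrable on $[0,t]$ for every $t<T$. Projecting onto the natural filtration and using the Markov property gives $\langle v_t,e_j\rangle=\mathbb E^\star[b_j(t)\mid X_t]$.

This equals $\partial_{B(t)e_j}\log h(t,X_t)$, by differentiation under the integral in (4). To justify that step, note that on each line parallel to $e_j$, the function $h(t,\cdot)$ is a Gaussian factor times a Laplace transform. It is thus finite on an interval and may be differentiated in the interior. Under $\mathbb P^\star$ we have $0<h(t,X_t)<\infty$, and $X_t$ lies in that interior almost surely because its law is dominated by $\nu$. ∎

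*Proof of Theorem 5.3.* For densities that depend only on $\xi_1$, the problem is one-dimensional. All couplings involved have the form $f(x)g(y)e^{\varkappa xy}dx\,dy$ with $\varkappa=\rho/(1-\rho^2)$. Put $\sigma^2=q'$, so that $S=1/(2\varkappa\sigma^2)$.

*Step 1: the marginals.* Let $z_0=0$, $m_0=1$ and $I_k=[z_k,z_k+1]$. For $k\ge1$ set
$$m_k=4^{-k}e^{-(z_k+1)^2/(2\sigma^2)},\qquad l_k=z_k-z_{k-1}-1,$$
$$n_k=\Big\lfloor\sqrt{m_ke^{\varkappa l_k^2}/k}\Big\rfloor,\qquad F_k=m_k/n_k.$$
Since $S<1$, we can let $z_k$ grow so fast that $l_k>0$, $z_{k-1}/z_k\to0$ and $4\le n_1<n_2<\cdots$. Then $\log(1/m_k)\sim\varkappa Sz_k^2$ and $\log n_k\sim\varkappa(1-S)z_k^2/2$. Hence
$$F_k=n_k^{-(1+S)/(1-S)+o(1)}.\tag{18}$$

For signs $\omega\in\{\pm1\}^{\mathbb N}$, let $\mu_0^\omega$ and $\mu_1$ be the probability measures on $\bigcup_kI_k$ that are uniform on each $I_k$ and satisfy
$$\mu_1([z_k,\infty))=m_k,\qquad\mu_0^\omega([z_k,\infty))=m_k+\omega_kF_k,\qquad k\ge1.$$
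Both give $I_k$ a mass between $\frac7{16}m_k$ and $\frac54m_k$. Their densities with respect to the standard Gaussian are at most $\frac54\sqrt{2\pi}\,m_ke^{(z_k+1)^2/2}$ on $I_k$. Summing over $k$ shows that their $L^q$ norms, and their integrals of $e^{x^2/(2\sigma^2)}$, are bounded uniformly in $\omega$.

*Step 2: one sign changes the bridge.* Fix all signs except $\omega_k$, and mark its two values by $\pm$. Let $A=[z_k,\infty)$ and $\Gamma=A\times A^c$. For points of the support with $x,y\in A$ and $x',y'\notin A$, we have $(x-x')(y-y')\ge l_k^2$. The product form therefore gives
$$\pi^\pm(A\times A^c)\,\pi^\pm(A^c\times A)\le e^{-\varkappa l_k^2}\,\pi^\pm(A\times A)\,\pi^\pm(A^c\times A^c)\le e^{-\varkappa l_k^2}m_k.$$
The marginal constraints give $\pi^\pm(A\times A^c)-\pi^\pm(A^c\times A)=\pm F_k$. Hence
$$\pi^+(\Gamma)\ge F_k,\qquad\pi^-(\Gamma)\le n_ke^{-\varkappa l_k^2}\le F_k/k.\tag{19}$$

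The measures $\mu_0^\pm$ differ only by mass $2F_k$ on each of $I_{k-1}$ and $I_k$. So $\mathsf d^2(\mu_0^+,\mu_0^-)=O(F_k/n_k)$, while $\mathsf d^2(\pi^+,\pi^-)\ge(1-o(1))F_k$. By (18), this rules out (6) for $\eta>(1+S)/2$.

*Step 3: the iteration is slow to respond.* We have $|\log(d\mu_0^+/d\mu_0^-)|\le5/n_k$, and the two iterations start with the same factor $g$. Compare their unrescaled factors by the supremum of the absolute log-ratio. After an update of $f$, its discrepancy is at most that of $g$ plus $5/n_k$. After an update of $g$, its discrepancy is at most that of $f$. Thus
$$\pi^+_{n_k}\le e^{10}\pi^-_{n_k}.$$
Either $\pi^+_{n_k}(\Gamma)\le F_k/4$, or $\pi^-_{n_k}(\Gamma)\ge e^{-10}F_k/4$. By (19), for large $k$ at least one of the two signs gives
$$\mathsf d^2(\pi^\omega,\pi^\omega_{n_k})\ge e^{-10}F_k/16.\tag{20}$$

The left side of (20) is continuous in $\omega$, by Lemma B.3 and the same comparison of factors. For independent fair signs, (20) has probability at least $1/2$ for every large $k$. By the reverse Fatou lemma, some $\omega$ satisfies it for infinitely many $k$. Together with (18), this proves the theorem. ∎

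*Proof of Corollary 6.1.* Here $p_0=p_1=1$, so we take $q=\infty$ and $M=1$. By Jensen's inequality, the normalising constant of $R$ is at least $(M')^{-4\sigma^2/\varepsilon}$. Hence $R\le\Lambda\,\mu_0\otimes\mu_1$, which gives the marginal bounds and (2) with $a=1$.

For $k>0$, Hölder's inequality gives
$$\int u\,e^{-k|x|^2/(2\sigma^2)}d\mu_i\ge(M')^{-k}\|u\|_{1/(1+k)}.$$
Combine this with $|x-y|^2\le(1+t)|x|^2+(1+1/t)|y|^2$ and its symmetric version. We obtain (3) with $1/r=1+(1+t)\sigma^2/\varepsilon$, for every $t>0$. Thus $1/b=1+\sigma^2/\varepsilon$ and $\kappa=\sigma^2/\varepsilon$, so $S=\varepsilon/(2\sigma^2)$.

For optimality, repeat the proof of Theorem 5.3 with $\varkappa=1/\varepsilon$ and the given $\sigma$. ∎
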